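# Multioptima and Smooth Models of a Convex Functional

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge2$, be finite dimensional real Euclidean spaces, and let $F$ be a finite convex functional on $X=\prod X_i$. A *multioptimum* of $F$ on a product of convex sets is a point at which $F$ is minimal in each variable separately. Pai [6, Theorem 2.2] proved that a multioptimum $x$ is an optimum provided that

$$\partial F(x)=\partial_1F(x)\times\cdots\times\partial_nF(x),\tag{1.1}$$

where $\partial_i$ is the subdifferential in the $i$th variable. We say that $F$ is *split at $x$* if (1.1) holds, and *split* if it holds everywhere. A point $x$ is a multioptimum of $F-\langle\cdot,y\rangle$ on $X$ exactly when $y$ belongs to the right side of (1.1). The split functionals are therefore precisely those whose multioptima are optima under every linear perturbation.

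Condition (1.1) grew out of a geometric fact: in a smooth normed space, mutually nearest points of two convex sets realize the distance between the sets [5]. Pai treats this as a special case of the problem for functionals on products. Here we go in the opposite direction and ask whether the special case already contains the general one.

A *box* is a product $K=\prod K_i$ of compact convex sets $K_i\subset X_i$ with nonempty interiors. A *smooth model* of $F$ on $K$, in a Banach space $E$, consists of bounded convex sets $Z_i\subset K_i\times E$ and a Lipschitz convex functional $g$ on $E$ such that

$$F(x)=\min\{g(z_1+\cdots+z_n):(x_i,z_i)\in Z_i,\ i=1,\dots,n\},\qquad x\in K.\tag{1.2}$$

We require that, for each $x$, the functional $g$ be Gâteaux differentiable at the sum of some minimizing tuple. The existence of a model depends only on the isomorphism class of $E$.

We speak of a *distance model* if the $Z_i$ are compact and $g$ is an equivalent uniformly smooth norm. For $n=2$, (1.2) then reads

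$$F(x_1,x_2)=\operatorname{dist}\big(U(x_1),V(x_2)\big),$$

where $U(x_1)$ and $-V(x_2)$ are the sections of $Z_1$ and $Z_2$. A functional with a smooth model on every box is split (Lemma 2.1).

QUESTION 1. Is smoothness the only source of (1.1)? That is, does a split functional have a smooth model, or even a distance model, on every box?

QUESTION 2. How simple can $E$ be? Can it be finite dimensional, a Hilbert space, or $\ell_q$?

Put $d=\max_{i<n}\dim X_i$; the largest block may be numbered last, and then its dimension plays no role. Let $1<q\le2$ and $q'=q/(q-1)$.

Section 2 answers Question 1 for strictly convex functionals. Every strictly convex split functional has, on each box and up to an additive constant, a distance model in $\ell_q$, provided that

$$q'>d-1.\tag{1.3}$$

Section 3 shows that (1.3) is sharp, endpoint included, when the last block is unrestricted. If (1.3) fails, some strictly convex split functional on $\mathbb R^d\times\mathbb R^{6d+5}$ has no smooth model in $\ell_q$ near the origin. In particular, *a renormed Hilbert space suffices for all strictly convex split functionals if and only if $d\le2$*.

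Section 4 gives two examples. The first shows that strict convexity cannot be omitted in Question 1. The second shows that $E$ may have to be infinite dimensional even if $d=2$ and $F$ is strongly convex and semialgebraic.

The closest earlier results are sufficient conditions. Pai notes that differentiable functionals and *separable* functionals $\sum f_i(x_i)$ are split. Sums of these two kinds are the setting of Tseng's theory of block coordinate descent [8]. We know of no earlier converse.

Several of our tools have precedents. The principle that a lifting of a convex object amounts to a factorization of a kernel is due to Yannakakis [10]; see also [2]. Lemma 2.4 adapts an extension formula of Azagra and Mudarra [1]. Dimension thresholds for factoring Hölder and Sobolev embeddings through Hilbert space were found by Schölpple and Steinwart [7]. The connection between ridge functions and the Radon transform, used in Lemma 3.1, is well known; see [9].

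We write $\pi_i$ for the projection of $X$ onto its $i$th factor, regarded as a subspace, and $F'(\xi;h)$ for the directional derivative. Put

$$L_i(x,\xi)=F'(\xi;\pi_i(x-\xi))=\max_{y\in\partial_iF(\xi)}\langle x_i-\xi_i,y\rangle,$$

$$D(x,\xi)=F(x)-F(\xi)-\sum_iL_i(x,\xi).$$

Each $L_i$ is upper semicontinuous, being an infimum of difference quotients. Two known facts will be needed.

(F1) $F$ is split at $\xi$ if and only if $F'(\xi;h)=\sum_iF'(\xi;\pi_ih)$ for all $h$ [6, Section 2, Remark 1]. Hence sums of split functionals are split. So are convergent series of them with summable Lipschitz constants.

(F2) Let $F=\max_{t\in T}\phi_t$, where $T$ is a compact metric space and $\phi_t(x)$ is jointly continuous and convex in $x$. Then $F'(\xi;h)$ is the maximum of $\phi_t'(\xi;h)$ over those $t$ with $\phi_t(\xi)=F(\xi)$ [4, Section VI.4.4]. In particular, $F$ is split at $\xi$ if there is only one such $t$ and $\phi_t$ is separable or differentiable.

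## 2. Characterization of Split Functionals in Question 1

Given a smooth model, fix for each $x\in K$ a minimizing tuple $z_1(x),\dots,z_n(x)$ as in the definition. Put

$$z(x)=\sum_iz_i(x),\qquad p(x)=g'(z(x)),\qquad k_i(x,\xi)=\langle z_i(x)-z_i(\xi),p(\xi)\rangle.$$

LEMMA 2.1. *If $F$ has a smooth model on $K$, then $F$ is split at the interior points of $K$, and*

$$0\le k_i(x,\xi)-L_i(x,\xi)\le D(x,\xi),\qquad x,\xi\in K.\tag{2.1}$$

*Proof.* By the convexity of $Z_i$, for $0\le t\le1$,

$$F(\xi+t\pi_i(x-\xi))\le g\big(z(\xi)+t(z_i(x)-z_i(\xi))\big),$$

with equality at $t=0$. Differentiation gives $L_i\le k_i$. The subgradient inequality for $g$ gives $\sum_ik_i(x,\xi)\le F(x)-F(\xi)$, and (2.1) follows.

In particular $D\ge0$. So every $y\in\prod\partial_iF(\xi)$ satisfies $\langle x-\xi,y\rangle\le F(x)-F(\xi)$ on $K$. If $\xi$ is interior, this means that $y\in\partial F(\xi)$. The opposite inclusion in (1.1) always holds. ∎

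For the converse we construct separable minorants that depend continuously on their point of contact, factor them through $\ell_q$, and then renorm $\ell_q$.

LEMMA 2.2. *Let $F$ be strictly convex and split, and let $K$ be a box. There are continuous functions $\phi_i:X_i\times K\to\mathbb R$, convex and uniformly Lipschitz in the first variable, such that $\phi_i(x_i,\xi)\ge L_i(x,\xi)$ on $K\times K$, and such that*

$$\delta(x,\xi)=F(x)-F(\xi)-\sum_i\phi_i(x_i,\xi)$$

*vanishes on the diagonal of $K\times K$ and is positive off it.*

*Proof.* Let $\Lambda$ be a Lipschitz constant of $F$ near $K$, and let $\Omega$ be the complement of the diagonal in $K\times K$. By (F1) and strict convexity, $D>0$ on $\Omega$.

Given $(x^0,\xi^0)\in\Omega$, put $m_i=L_i(x^0,\xi^0)+\eta$. If $\eta>0$ is small, then throughout a neighborhood of this point

$$L_i(x,\xi)\le m_i,\qquad\sum_im_i<F(x)-F(\xi),\qquad|m_i|\le(\Lambda+1)|x-\xi|.$$

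A locally finite partition of unity yields continuous functions $m_i(x,\xi)$ satisfying these inequalities on all of $\Omega$. By the third inequality, they extend continuously by zero to the diagonal. Define

$$\phi_i(x_i,\xi)=\max_{|y|\le\Lambda}\ \min_{x'\in K}\big[m_i(x',\xi)+\langle x_i-x_i',y\rangle\big].$$

This function is continuous, and it is convex and $\Lambda$-Lipschitz in $x_i$. Taking $x'=x$ gives $\phi_i\le m_i$ on $K\times K$. Taking $y\in\partial_iF(\xi)$ gives $\phi_i\ge L_i$. The assertions about $\delta$ follow. ∎

LEMMA 2.3. *Let $\phi:\mathbb R^m\times K\to\mathbb R$ be continuous, and convex and uniformly Lipschitz in the first variable. Let $Q\subset\mathbb R^m$ be compact and let $q'>m-1$. Then there are continuous maps $a:Q\to\ell_q$ and $b:K\to\ell_{q'}$ with $\phi(u,\xi)=\langle a(u),b(\xi)\rangle$.*

*Proof.* We may take $Q=[0,1]^m$, and we use the Faber–Schauder expansion. Let $\Gamma_j$ be the grid of mesh $h=2^{-j}$ in $Q$. Let $H_{j\nu}$, $\nu\in\Gamma_j$, be its piecewise multilinear hat functions, and let $I_j$ be the interpolation operator, with $I_{-1}=0$. Then

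$$\phi(u,\xi)=\sum_{j\ge0}\sum_{\nu\in\Gamma_j}c_{j\nu}(\xi)H_{j\nu}(u),\qquad c_{j\nu}(\xi)=(\phi-I_{j-1}\phi)(\nu,\xi).$$

For $j\ge1$, the number $-2c_{j\nu}(\xi)$ is an average of second differences

$$\phi(\nu+he,\xi)+\phi(\nu-he,\xi)-2\phi(\nu,\xi),\qquad e\in\{0,\pm1\}^m,\quad\nu\pm he\in\Gamma_j.$$

These lie in $[0,Ch]$, with $C$ independent of $j$ and $\xi$. For fixed $e\ne0$, the grid consists of $O(h^{1-m})$ maximal progressions with step $he$. Along each of them the second differences telescope to at most $Ch$. Hence

$$\sum_\nu|c_{j\nu}|\le Ch^{2-m},\qquad\sum_\nu|c_{j\nu}|^{q'}\le Ch^{q'+1-m}.$$

Choose $\gamma$ with $0<\gamma q'<q'+1-m$, and set

$$a(u)=\big(2^{-j\gamma}H_{j\nu}(u)\big)_{j,\nu},\qquad b(\xi)=\big(2^{j\gamma}c_{j\nu}(\xi)\big)_{j,\nu}.$$

Since $\sum_\nu H_{j\nu}=1$, the norms of the level $j$ parts of both vectors decay geometrically, uniformly in $u$ and $\xi$. Each part is continuous, so $a$ and $b$ are continuous. ∎

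The next proof follows the construction that [1] gives for functions on Hilbert space.

LEMMA 2.4. *Let $E$ be a uniformly smooth Banach space, and let $W\subset E$ and $P\subset E^*$ be nonempty compact symmetric sets. Suppose that for each $w\in W$ the maximum of $\langle w,p\rangle$ over $P$ equals $1$ and is attained at a single point $p_w$. Then $E$ has an equivalent uniformly smooth norm whose unit ball contains $W$ and whose dual unit ball contains $P$.*

*Proof.* The map $w\mapsto p_w$ is odd, and it is continuous by compactness. Put $R=\max_P\|p\|$ and

$$\Phi_0(t)=\max_{w\in W,\ p\in P}\big[t\|p-p_w\|-1+\langle w,p\rangle\big],\qquad t\ge0.$$

This function is convex, and $0\le\Phi_0(t)\le2Rt$. On the compact set where $\|p-p_w\|\ge\varepsilon$, the quantity $1-\langle w,p\rangle$ is bounded away from zero. Hence $\Phi_0(t)=o(t)$ as $t\to0$. Therefore

$$\omega(t)=\Phi_0(2t)/t+(R+1)\min(t,1),\qquad\omega(0)=0,$$

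is bounded, continuous and nondecreasing. Its primitive $\Phi(t)=\int_0^t\omega$ satisfies $\Phi(t)\ge\frac t2\,\omega(\frac t2)\ge\Phi_0(t)$.

Put $\Psi(z)=\Phi(\|z\|)$. Its derivative is $\omega(\|z\|)$ times the norming functional of $z$, and so is uniformly continuous on $E$. Consequently, for some function $\sigma(t)=o(t)$,

$$\Psi(z+h)+\Psi(z-h)-2\Psi(z)\le\sigma(\|h\|),\qquad z,h\in E.\tag{2.2}$$

Define

$$G(z)=\min_{w\in W}\big[\langle z,p_w\rangle+\Psi(z-w)\big],$$

and let $f$ be the convex envelope of $G$. For $w\in W$ and $p\in P$,

$$\langle z,p-p_w\rangle=\langle z-w,p-p_w\rangle-1+\langle w,p\rangle\le\Psi(z-w).$$

Thus $\max_P\langle z,p\rangle\le f(z)\le G(z)$. In particular $f=1$ on $W$.

Inequality (2.2) passes to $G$: at $z\pm h$, use a point $w$ that is optimal at $z$. It then passes to $f$: translate all the points of a convex combination by $\pm h$. The same arguments show that $f$ is Lipschitz. Being convex and satisfying (2.2), $f$ has a uniformly continuous derivative.

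Moreover, $f$ is even, and $f(z)\ge\|z\|-C$ because $\omega(t)\ge R+1$ for $t\ge1$. For $w\in W$ and $s<1$ close to $1$,

$$f(0)\le f(sw)\le s+\Phi((1-s)\|w\|)<1.$$

So $\{f\le1\}$ is the unit ball of an equivalent norm with the two required inclusions. At a point $z$ of its unit sphere, the only norming functional is $f'(z)/\langle z,f'(z)\rangle$, and the denominator is at least $1-f(0)$. This functional is a uniformly continuous function of $z$, so the norm is uniformly smooth. ∎

THEOREM 2.5. *Let $F$ be strictly convex, and let $1<q\le2$ satisfy $q'>d-1$. The following are equivalent.*

(i) *$F$ is split.*

(ii) *For every box $K$ and every constant $c$ with $F+c>0$ on $K$, the functional $F+c$ has a distance model on $K$ in $\ell_q$.*

(iii) *On every box, $F$ has a smooth model in some Banach space.*

*Proof.* Subtracting $c$ from the norm shows that (ii) implies (iii). Lemma 2.1 shows that (iii) implies (i).

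Assume (i). We may suppose that $c=0$ and $F>0$ on $K$. Take $\phi_i$ and $\delta$ from Lemma 2.2. For $i<n$, use Lemma 2.3 to write $\phi_i(x_i,\xi)=\langle a_i(x_i),b_i(\xi)\rangle$.

Cover the complement of the diagonal in $K\times K$ by countably many products $A_m\times B_m$, $m\ge1$, where $A_m$ and $B_m$ are relatively open and have disjoint closures. Choose continuous $\alpha_m,\beta_m:K\to[0,2^{-m}]$, positive exactly on $A_m$ and $B_m$ respectively, and so small that

$$\alpha_m(x)\beta_m(\xi)\le2^{-m}\min\{\delta(x,\xi),F(x)\}.$$

Then $\alpha=(\alpha_m):K\to\ell_q$ and $\beta=(\beta_m):K\to\ell_{q'}$ are continuous. The kernel $\tau(x,\xi)=\langle\alpha(x),\beta(\xi)\rangle$ vanishes exactly on the diagonal, and $0\le\tau\le\min\{\delta,F(x)\}$.

Let $E$ be the $\ell_q$-sum of $\mathbb R$ and $n$ copies of $\ell_q$; it is isometric to $\ell_q$. Define

$$z(x)=\big(F(x);0,\dots,0,-\alpha(x)\big)\in E,$$

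$$p(\xi)=\big(1;b_1(\xi),\dots,b_{n-1}(\xi),\beta(\xi)\big)\in E^*.$$

For $i<n$, let $z_i(x)$ be $a_i(x_i)$ placed in the $i$th copy of $\ell_q$. Let $z_n(x)=z(x)-\sum_{i<n}z_i(x)$. Then

$$\begin{aligned}\langle z_i(x),p(\xi)\rangle&=\phi_i(x_i,\xi)\ge L_i(x,\xi),\qquad i<n,\\ \langle z_n(x),p(\xi)\rangle&=F(\xi)+\phi_n(x_n,\xi)+\delta-\tau\ge F(\xi)+L_n(x,\xi).\end{aligned}\tag{2.3}$$

Also $\langle z(x),p(\xi)\rangle=F(x)-\tau(x,\xi)$ lies in $[0,F(x)]$, and equals $F(x)$ exactly when $\xi=x$. So Lemma 2.4 applies to

$$W=\{\pm z(x)/F(x):x\in K\},\qquad P=\{\pm p(\xi):\xi\in K\}.$$

It gives an equivalent uniformly smooth norm $g$ with $g(z(x))\le F(x)$ and $\langle\cdot,p(\xi)\rangle\le g$.

Let $Z_i$ be the closed convex hull of $\{(x_i,z_i(x)):x\in K\}$, which is compact. Fix $\xi\in K$ and $y_i\in\partial_iF(\xi)$. Replacing $L_i$ by $\langle x_i-\xi_i,y_i\rangle$ in (2.3) gives affine inequalities, and these persist on $Z_i$. Hence, whenever $(\xi_i,z_i)\in Z_i$ for all $i$,

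$$g\Big(\sum_iz_i\Big)\ge\sum_i\langle z_i,p(\xi)\rangle\ge F(\xi).$$

Equality holds for $z_i=z_i(\xi)$, and $g$ is differentiable at $z(\xi)\ne0$. This proves (ii). ∎

COROLLARY 2.6. *An arbitrary finite convex functional $F$ is split if and only if $F+|\cdot|^2$ has a smooth model on every box.*

*Proof.* By (F1), adding $|\cdot|^2$ does not affect (1.1). ∎

*Remark.* Smooth models include partial minima of a smooth plus a separable functional,

$$\min_z\Big[h(z_1,\dots,z_n)+\sum_is_i(x_i,z_i)\Big].$$

Here $h$ is convex, Lipschitz and differentiable on $\prod E_i$, and each $s_i$ is a bounded convex function on a bounded convex set. One works in $\prod E_i\times\mathbb R$, with $g(z,t)=h(z)+t$ and with truncated epigraphs of the $s_i$ as the sets $Z_i$. The negative results below therefore apply to such representations too.

## 3. Determination of the Exponents in Question 2

Throughout this section $n=2$. By (2.1), every model must reproduce $L_1(x,\xi)$ wherever $D(x,\xi)$ is small. We shall use this to force a model to factor a kernel that cannot be factored through $\ell_q$.

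Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\Sigma=S^{d-1}\times[-2,2]$. For $\sigma=(\theta,t)\in\Sigma$, define the ridge function

$$\rho_\sigma(u)=|\langle u,\theta\rangle-t|.$$

LEMMA 3.1. *Let $1<q\le2$ and $q'\le d-1$. For every $M>0$ there are finite sets $B_0\subset B$ and $\Sigma_0\subset\Sigma$, and a number $0<\varepsilon\le1$, such that no vectors $z_u\in\ell_q$ and $p_\sigma\in\ell_{q'}$ satisfy*

$$\|z_u\|\le M,\quad\|p_\sigma\|\le1,\quad|\langle z_u,p_\sigma\rangle-\rho_\sigma(u)|\le\varepsilon\qquad(u\in B_0,\ \sigma\in\Sigma_0).$$

*Proof.* Fix a real even Schwartz function $\psi$ on $\mathbb R$ with $\psi(0)=1$ and with $\hat\psi$ supported in $1\le|\tau|\le2$. The constants $C$, $c$ and $j_0$ below depend only on $d$, $q$ and $\psi$. For $j\ge1$ put

$$S_jf(\theta,t)=4^j\int_{\mathbb R^d}f(u)\,\psi''\big(2^j(t-\langle u,\theta\rangle)\big)\,du,\qquad(\theta,t)\in S^{d-1}\times\mathbb R.$$

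The norm of $S_j$ from $L_1$ to $L_1$ is at most $C2^j$. The Fourier transform of $S_jf$ in $t$ is $2^j\widehat{\psi''}(2^{-j}\tau)\hat f(\tau\theta)$. By Plancherel's theorem and polar coordinates, the norm from $L_2$ to $L_2$ is at most $C2^j2^{-j(d-1)/2}$. The Riesz–Thorin theorem gives

$$\|S_jf\|_q\le C2^{j(1-(d-1)/q')}\|f\|_q\le C\|f\|_q.$$

Let $\chi$ be smooth, supported in $[\frac12,4]$ and equal to $1$ on $[1,2]$. Let $P_j$ be the Fourier multiplier with symbol $\chi(2^{-j}|\zeta|)$. Then $S_j=S_jP_j$. The Littlewood–Paley inequality [3, Theorem 6.1.2] states that

$$\Big\|\Big(\sum_j|P_jf|^2\Big)^{1/2}\Big\|_q\le C\|f\|_q.$$

Since $q\le2$, Hölder's inequality now yields

$$\sum_{j=1}^J\|S_jf\|_q^q\le CJ^{1-q/2}\|f\|_q^q.\tag{3.1}$$

Given $\varepsilon$, take for $B_0$ and $\Sigma_0$ nets so fine that passing to nearest net points changes $\rho_\sigma(u)$ by at most $\varepsilon$. Suppose that vectors as in the statement exist. Choosing nearest net points extends them to Borel maps $z:B\to\ell_q$ and $p:\Sigma\to\ell_{q'}$. These take finitely many values, obey the same norm bounds, and satisfy $|\langle z(u),p(\sigma)\rangle-\rho_\sigma(u)|\le2\varepsilon$. Extend $z$ by zero outside $B$, and put

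$$T_j=\int_\Sigma\langle S_jz(\sigma),p(\sigma)\rangle\,d\sigma.$$

Apply (3.1) to each coordinate of $z$ and sum. With Hölder's inequality on $\Sigma$, this gives

$$\sum_{j=1}^J|T_j|^q\le CJ^{1-q/2}M^q.\tag{3.2}$$

On the other hand, replacing $\langle z(u),p(\sigma)\rangle$ by $\rho_\sigma(u)$ changes $T_j$ by at most $C2^j\varepsilon$. As $j\to\infty$, we have uniformly for $|s|\le1$

$$\int_{-2}^24^j\psi''(2^j(t-s))\,|t-s|\,dt\longrightarrow\int_{\mathbb R}\psi''(r)|r|\,dr=2.$$

Hence $T_j\ge2c-C2^j\varepsilon$ for $j\ge j_0$, with $c>0$.

Choose first $J$ with $(J-j_0)c^q>CJ^{1-q/2}M^q$, and then $\varepsilon$ with $C2^J\varepsilon\le c$. Then $T_j\ge c$ for $j_0\le j\le J$, which contradicts (3.2). ∎

The next lemma keeps the dimension of the second block independent of the nets.

LEMMA 3.2. *For every bounded set $T\subset\mathbb R^m$ there are $b>0$ and a map $e$ from $T$ to the unit sphere of $\mathbb R^{3m+1}$ such that $\langle e(t),e(t')\rangle\le1-b|t-t'|$ for all $t,t'\in T$.*

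*Proof.* We may assume that $T\subset[0,1)^m$. Enumerate $\{0,1\}^3$ as $v_0,\dots,v_7$. For each $s\in[0,1)$ fix an octal expansion $s=\sum a_j8^{-j}$, and put $\gamma(s)=\sum8^{-j/2}v_{a_j}$. If the expansions of $s$ and $s'$ first differ in place $j$, then $|s-s'|\le8^{1-j}$, while

$$|\gamma(s)-\gamma(s')|\ge8^{-j/2}-\sum_{l>j}8^{-l/2}\ge\tfrac13\,8^{-j/2}.$$

Thus $|\gamma(s)-\gamma(s')|^2\ge|s-s'|/72$. Apply $\gamma$ to each coordinate, shrink the image into the unit ball of $\mathbb R^{3m}$, and lift it to the upper hemisphere. The lifting does not decrease distances, and $1-\langle e,e'\rangle=\frac12|e-e'|^2$ for unit vectors. ∎

LEMMA 3.3. *There is a constant $\Lambda=\Lambda(d)\ge1$ with the following property. Let $B_0\subset B$ and $\Sigma_0\subset\Sigma$ be finite and nonempty, and let $\varepsilon>0$. Then there is a nonnegative, $\Lambda$-Lipschitz, split convex functional $G$ on $\mathbb R^d\times\mathbb R^{6d+5}$ that vanishes for $|x|\le\frac18$. Moreover, there are points $x^u$ and $\xi^\sigma$ of norm less than $3$ such that, for the functional $G$,*

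$$L_1(x^u,\xi^\sigma)=\rho_\sigma(u),\qquad D(x^u,\xi^\sigma)\le\varepsilon/2\qquad(u\in B_0,\ \sigma\in\Sigma_0).$$

*Proof.* Lemma 3.2 gives maps $e:B\to\mathbb R^{3d+1}$ and $f:\Sigma\to\mathbb R^{3d+4}$ into the unit spheres, with a common constant $b$. Put $A=16+4/b$. Note that $0\le\rho_\sigma\le3$ on $B$.

For $\sigma\in\Sigma_0$ define the sublinear functional

$$h_\sigma(v)=\max_{u'\in B_0}\,(A-\rho_\sigma(u'))\langle v,e(u')\rangle.$$

For $u,u'\in B_0$ we have

$$(A-\rho_\sigma(u'))\langle e(u),e(u')\rangle\le A-\rho_\sigma(u')-(A-3)b|u-u'|\le A-\rho_\sigma(u).$$

Therefore

$$h_\sigma(e(u))=A-\rho_\sigma(u).\tag{3.3}$$

Write points as $x=(u;v,w)$, where $(v,w)\in\mathbb R^{3d+1}\times\mathbb R^{3d+4}$ is the second block. Consider the separable convex functionals $\phi_0=0$ and

$$\phi_\sigma(u;v,w)=\rho_\sigma(u)+h_\sigma(v)+A\langle w,f(\sigma)\rangle-A/2,\qquad\sigma\in\Sigma_0.$$

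They are Lipschitz with constant $\Lambda=3A$. For $u\in B_0$ and $\sigma=(\theta,t)\in\Sigma_0$, put

$$x^u=(u;e(u),0),\qquad\xi^\sigma=(t\theta;0,f(\sigma)).$$

These functionals have three properties.

(a) By (3.3), $\phi_\sigma(x^u)=A/2$ for all $\sigma\in\Sigma_0$.

(b) We have $\phi_\sigma(\xi^\sigma)=A/2$. For $\sigma'\in\Sigma_0$ other than $\sigma$, the bound $\rho_{\sigma'}(t\theta)\le3|\sigma-\sigma'|$ gives
$$\phi_{\sigma'}(\xi^\sigma)\le A/2+(3-Ab)|\sigma-\sigma'|<A/2.$$

(c) If $|x|\le\frac18$, then $\phi_\sigma(x)\le3-A/4\le-1$ for all $\sigma\in\Sigma_0$.

Choose $\eta>0$ smaller than $\varepsilon$, than $1$, and than all the differences $A/2-\phi_{\sigma'}(\xi^\sigma)$ in (b). With $\lambda$ running over the probability vectors on $\Sigma_0\cup\{0\}$, set

$$G(x)=\max_\lambda\Big[\sum_s\lambda_s\phi_s(x)+\frac\eta2\big(1-|\lambda|^2\big)\Big].$$

The maximizer is unique, so $G$ is split by (F2). It is $\Lambda$-Lipschitz, and $\max_s\phi_s\le G\le\max_s\phi_s+\eta/2$.

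Since $\frac12(1-|\lambda|^2)\le1-\lambda_s$, we have $G=\phi_s$ wherever $\phi_s$ exceeds all the other functionals by at least $\eta$. Thus $G=0$ for $|x|\le\frac18$, and $G=\phi_\sigma$ near $\xi^\sigma$. It follows that

$$L_1(x^u,\xi^\sigma)=\rho_\sigma(u),\qquad L_2(x^u,\xi^\sigma)=h_\sigma(e(u))-A=-\rho_\sigma(u).$$

By (a) and (b), $D(x^u,\xi^\sigma)=G(x^u)-G(\xi^\sigma)\le\eta/2$. ∎

THEOREM 3.4. *Let $1<q\le2$ and $q'\le d-1$. There is a positive, Lipschitz, strictly convex, split functional on $\mathbb R^d\times\mathbb R^{6d+5}$ that has no smooth model in $\ell_q$ on any box containing the origin in its interior.*

*Proof.* Let $r_j=30^{-j}$ and $c_1=1$. Given $c_j$, apply Lemma 3.1 with $M=j/(c_jr_j)$ to obtain $B_j$, $\Sigma_j$ and $\varepsilon_j$. Let $G_j$ be the corresponding functional of Lemma 3.3, and put

$$c_{j+1}=\frac{c_j\varepsilon_j}{100(\Lambda+1)}.$$

The functional $N_j(x)=\big(1+(|x|-3r_j)_+^2\big)^{1/2}-1$ is convex, differentiable and $1$-Lipschitz. It vanishes for $|x|\le3r_j$, and it is strictly convex on every segment outside that ball. Define

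$$F(x)=1+\sum_{j\ge1}c_j\big[r_jG_j(x/r_j)+N_j(x)\big].$$

Then $F$ is positive and Lipschitz, and it is split by (F1). Every segment has a subsegment on which some $N_j$ is strictly convex, so $F$ is strictly convex.

Suppose that $F$ has a smooth model in $\ell_q$ on a box $K$ with $0$ in its interior. The vectors $z_1(x)$ and $p(\xi)$ are bounded. We absorb the term $\langle z_1(\xi),p(\xi)\rangle$ into one additional coordinate and normalize. This gives a constant $M_0$ and a factorization

$$k_1(x,\xi)=\langle\tilde z(x),\tilde p(\xi)\rangle,\qquad\|\tilde z(x)\|_q\le M_0,\quad\|\tilde p(\xi)\|_{q'}\le1.$$

Take $j\ge M_0$ so large that $K$ contains the ball $|x|<3r_j$. On this ball all terms of the series with index less than $j$ vanish, and so does $N_j$. Thus, on this ball,

$$F(x)=1+c_jr_jG_j(x/r_j)+R_j(x),$$

where $R_j$ is convex with Lipschitz constant at most $2(\Lambda+1)c_{j+1}=c_j\varepsilon_j/50$.

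Let $x=r_jx^u$ and $\xi=r_j\xi^\sigma$, with $u\in B_j$ and $\sigma\in\Sigma_j$. Then $|x-\xi|\le6r_j$. The contribution of $R_j$ to $L_1(x,\xi)$ is at most $\frac6{50}c_jr_j\varepsilon_j$ in absolute value, and its contribution to $D(x,\xi)$ is at most three times this. By (2.1) and Lemma 3.3,

$$|k_1(x,\xi)-c_jr_j\rho_\sigma(u)|\le\Big(\frac12+\frac{24}{50}\Big)c_jr_j\varepsilon_j\le c_jr_j\varepsilon_j.$$

The vectors $\tilde z(r_jx^u)/(c_jr_j)$ and $\tilde p(r_j\xi^\sigma)$ now contradict the choice of $B_j$, $\Sigma_j$ and $\varepsilon_j$. ∎

COROLLARY 3.5. *Fix $d\ge1$ and $1<q\le2$. The following are equivalent.*

(i) *For every $m$, every strictly convex split functional on $\mathbb R^d\times\mathbb R^m$ has a smooth model in $\ell_q$ on every box.*

(ii) *Either $d\le2$, or $d\ge3$ and $q<(d-1)/(d-2)$.*

*In particular, (i) holds for Hilbert space if and only if $d\le2$.*

*Proof.* Condition (ii) is (1.3). Apply Theorems 2.5 and 3.4. ∎

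*Remark.* We do not claim that $6d+5$ is the least possible dimension of the second block in Theorem 3.4.

## 4. Examples

### a. *A Split Functional without a Smooth Model*

THEOREM 4.1. *The convex functional on $\mathbb R\times\mathbb R$ given by*

$$F(s,t)=\max_{0\le\lambda\le1}\big[\lambda(s_++t)+(1-\lambda)(2s_+-t)+\lambda(1-\lambda)(s+1)_+^2\big]$$

*is split, but it has no smooth model on $[-1,1]\times[-3,3]$ in any Banach space.*

*Proof.* Each bracket is separable and convex. For $s>-1$ the maximizer is unique. For $s\le-1$ every bracket has derivative zero in $s$. By (F1) and (F2), $F$ is split.

We have $F=s_++t$ near $[-1,1]\times\{3\}$ and $F=2s_+-t$ near $[-1,1]\times\{-3\}$. Also $F(-1,t)=|t|$. So $F$ is affine on each side of the polygonal path through

$$(1,3),\quad(0,3),\quad(-1,3),\quad(-1,0),\quad(-1,-3),\quad(0,-3).$$

Suppose that a smooth model exists. If $F$ is affine on a segment $[x,\xi]$, then (1.2) and convexity force $g$ to be affine on $[z(x),z(\xi)]$. Hence $p(\xi)$ is a subgradient of $g$ at $z(x)$, and so $p(\xi)=p(x)$.

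Thus $p$ takes the same value at the two ends $x=(1,3)$ and $\xi=(0,-3)$ of the path. Now (2.1) gives

$$0=k_1(x,\xi)+k_1(\xi,x)\ge L_1(x,\xi)+L_1(\xi,x)=2-1,$$

a contradiction. ∎

### b. *A Semialgebraic Functional with Only Infinite Dimensional Models*

THEOREM 4.2. *There is a strongly convex, semialgebraic, split functional on $\mathbb R^2\times\mathbb R^4$ that has no finite dimensional smooth model on any box containing the origin in its interior.*

By Theorem 2.5, this functional does have smooth models in Hilbert space.

*Proof.* Write $x=(u;v,w)$ with $u,v,w\in\mathbb R^2$. For $\eta$ in the closed unit disc, put

$$h_\eta(u)=|\eta|^{1/2}\big(|u|^2+\langle u,\eta/|\eta|\rangle^2\big)^{1/2},\qquad h_0=0.$$

For $\eta\ne0$ this is the support function of an ellipse whose radii of curvature are at most $2$. Hence $2|\cdot|-h_\eta$ is convex as well. Define

$$F_0(x)=\max_{|\eta|\le1}\big[h_\eta(u)+2|v|-h_\eta(v)+\langle w,\eta\rangle-\tfrac12|\eta|^2\big].$$

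This convex functional has a Lipschitz constant $R$. Where $u=v=0$ the maximizer is unique, so $F_0$ is split there.

We now smooth $F_0$ at all other points. Let $F_0^*$ be its conjugate. The set $T=\{(y,c):F_0^*(y)\le c\le\frac12\}$ is compact and convex. On it $|y|\le R$, and $F_0(x)=\max_T[\langle x,y\rangle-c]$. With $\mu(x)=|u|^2+|v|^2$, put

$$F_1(x)=\max_{(y,c)\in T}\big[\langle x,y\rangle-c+\mu(x)(R^2-|y|^2)\big].$$

Then $F_1$ is convex, and $F_0\le F_1\le F_0+R^2\mu$. Where $\mu>0$ the maximizer is unique, so $F_1$ is split by (F2). Where $\mu=0$, the functionals $F_1$ and $F_0$ have the same directional derivatives. Therefore $F=F_1+|\cdot|^2$ is split and strongly convex. It is semialgebraic by the Tarski–Seidenberg theorem.

For unit vectors $a,b\in\mathbb R^2$ and small $r>0$, take $x=(ra;ra,0)$ and $\xi=(0;0,rb)$. In the definition of $F_0(\xi)$ the maximizer is $\eta=rb$. Hence, for the functional $F$,

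$$L_1(x,\xi)=r^{3/2}\big(1+\langle a,b\rangle^2\big)^{1/2},\qquad L_1(x,\xi)+L_2(x,\xi)=2r-3r^2.$$

Since $F_0(x)=2r$, we have $F(x)=2r+O(r^2)$. Also $F(\xi)=O(r^2)$, so $D(x,\xi)=O(r^2)$. In any smooth model, (2.1) therefore gives

$$r^{-3/2}k_1(x,\xi)\longrightarrow\big(1+\langle a,b\rangle^2\big)^{1/2}\qquad(r\to0).$$

If $\dim E<\infty$, the left side is a kernel in $(a,b)$ of rank at most $\dim E+1$. Vanishing of minors passes to the limit, so the right side has finite rank too. The translates of $(1+\cos^2t)^{1/2}$ then span a finite dimensional space, so this function is a trigonometric polynomial. Being even, it is a polynomial in $\cos t$. This is impossible, because $1+s^2$ is not the square of a polynomial. ∎
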